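# TWO COUNTS IN ONE WINDOW IDENTIFY EACH DIRECT EDGE OF A PARTIALLY OBSERVED HAWKES PROCESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Event data are often reduced to counts per time window, and some event types are never recorded. The count distribution of one window is known to determine a cyclic Hawkes graph when every type is observed and all kernels are exponential with a common decay rate. In this work, we remove both restrictions. For any window with a nonempty past, the joint law of the counts of two types determines whether either one directly excites itself or the other. The network may contain any finite number of hidden confounders, mediators, and feedback loops. The kernels are nonparametric and edge-specific, subject to a positivity condition, and the baselines may be random and time-varying. The result covers stationary and transient processes at every window width, with no faithfulness or genericity assumption. We also treat the first window of a process, and show by example that kernel positivity cannot simply be dropped.

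## 1 INTRODUCTION

In a multivariate Hawkes process, the nonzero excitation kernels define a causal graph on the event types (Hawkes, 1971). Two kinds of missing information obstruct its recovery. Aggregation erases the order of events inside a window, and unrecorded types create dependence between types that do not interact directly.

The first obstacle was recently addressed by Anonymous (2026, Theorem 4), whose result we call the C-SHP theorem. It states that the law of the complete count vector in one window determines the graph, including cycles and self-loops. It assumes that no relevant type is hidden, that the kernels are $\alpha_{uv}e^{-\beta t}$, that the baselines are positive constants, and that the process starts empty at a finite time.

Its proof depends on these assumptions. It sets all but two generating variables to zero, which is impossible for a type whose count is unknown. It also meets a cancellation between self-excitation and a reverse edge, which it resolves through the differential equation for exponential kernels.

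We keep its idea of evaluating the generating function at large negative arguments, but marginalize the other types instead. Sending the variable of a type $b$ to $-\infty$ switches off the direct parents of $b$, whereas an indirect path can damp a type only by a bounded factor. For a self-exciting source, we detect this difference through the position of a singularity, which avoids the cancellation.

We make three contributions.

1. We continue the count generating function analytically for bounded measurable kernels, random baselines, and a finite or infinite past (Theorem 1).
2. We give criteria for self-loops and directed edges that involve only two counts and remain valid with hidden types (Theorems 2 and 3).
3. We deduce identifiability of the graph among the observed types, which contains the identifiability conclusion of the C-SHP theorem as a special case (Theorem 4). We also show that it fails for kernels with a dead time (Proposition 1).

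## 2 PRELIMINARIES

Let $V$ be a finite set of types, of which only $O\subseteq V$ is observed. We shift time so that the window is $(-\Delta,0]$ and the process lives on $(-T,0]$, where $\Delta\le T\le\infty$. The $k$th window of a process started empty has $T=k\Delta$, and a stationary process has $T=\infty$.

**Definition 1 (Partially Observed Hawkes Process).** Let $(\mu_v(t))_{v\in V}$ be jointly measurable random baselines. Given them, immigrants of type $v$ arrive as independent Poisson processes of rates $\mu_v(t)$. Each type-$u$ event at time $t$ independently produces type-$v$ children as a Poisson process of rate $\phi_{uv}(\cdot-t)$. The kernels are deterministic measurable functions on $(0,T)$ with $0\le\phi_{uv}\le B$ for some $B>0$. If $T=\infty$, the matrix $(\int_0^\infty\phi_{uv})$ is finite with spectral radius below one.

This is the cluster construction of Hawkes & Oakes (1974) for the intensity

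$$\lambda_v(t)=\mu_v(t)+\sum_{u\in V}\int_{(-T,t)}\phi_{uv}(t-r)\,dN_u(r).\tag{1}$$

We observe $Y_v=N_v((-\Delta,0])$ for $v\in O$. We write $u\to v$ if $\phi_{uv}$ is not almost everywhere zero. The target is the graph $G[O]$ of all direct edges between observed types, including self-loops. A path through a hidden type is not an edge of $G[O]$.

**Assumption 1 (Kernel Positivity).** There is $\kappa\ge1$ such that, for every edge $u\to v$, we have $\phi_{uv}>0$ almost everywhere on $(0,\Delta)$ and $\int_0^t\phi_{uv}\ge\exp(-t^{-\kappa})$ for all small $t>0$.

This admits exponential, shifted power-law, lognormal, and bounded gamma kernels, with a different shape on each edge. Neither continuity nor monotonicity is required.

**Assumption 2 (Baselines).** There are constants $0<\underline\mu\le\bar\mu$ such that, almost surely, every $\mu_v$ lies in $[0,\bar\mu]$ and is at least $\underline\mu$ on the window. With positive probability, all $\mu_v$ are at least $\underline\mu$ on all of $(-T,0]$.

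The baselines may depend on one another arbitrarily. The assumption also covers counts pooled over finitely many windows, because a random window index amounts to switching the baselines on at a random time.

## 3 IDENTIFIABILITY

We first extend the generating function beyond the unit cube. We then illustrate what the extension reveals and state the structural results.

### 3.1 PGFL AND ANALYTIC CONTINUATION

Let $s\in[0,T)$ denote the time remaining until the window ends. For $g=(g_v)_{v\in V}$, put

$$(\Phi g)_u(s)=\sum_v(\phi_{uv}*g_v)(s)=\sum_v\int_0^s\phi_{uv}(s-r)g_v(r)\,dr,\qquad \|g\|=\sum_v\int_0^T|g_v|.$$

The norm $\|\cdot\|_\Delta$ integrates over $(0,\Delta)$ only. We use both norms for scalar functions as well.

For $\boldsymbol z\in\mathbb R^V$, let $z_u(s)=z_u$ if $s<\Delta$ and $z_u(s)=1$ otherwise. The probability generating functional (PGFL) of the cluster process leads to

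$$F_u(s)=z_u(s)\exp\{(\Phi(F-1))_u(s)\},\tag{2}$$

$$\ell(\boldsymbol z)=\log\mathbb E\exp\Big\{\sum_v\int_0^T\mu_v(-s)\,[F_v(s)-1]\,ds\Big\}.\tag{3}$$

Let $\mathcal D$ be the set of $\boldsymbol z\in\mathbb R^V$ for which (2) has a solution with $\|F-1\|<\infty$.

**Theorem 1 (Continuation of the Window PGFL).** *Suppose Assumption 2 holds.*

*(i) The set $\mathcal D$ is open and contains $(-\infty,1]^V$, where $F\le1$. On $\mathcal D$ the solution is unique, and both $\boldsymbol z\mapsto F-1\in L^1$ and $\ell$ are real analytic. On $[0,1]^V$, $\ell(\boldsymbol z)=\log\mathbb E\prod_vz_v^{Y_v}$.*

*(ii) If points of $\mathcal D$ converge to a point outside $\mathcal D$, then $\|F-1\|\to\infty$.*

*(iii) There is a constant $C$ such that $\|(1-F)_+\|\le C\|(1-F)_+\|_\Delta$ throughout $\mathcal D$.*

Write $\ell_a(z_a)$ and $\ell_{ab}(z_a,z_b)$ for $\ell$ with all other coordinates equal to one. By the identity theorem, the law of $Y_a$ determines $\ell_a$ on $(-\infty,1)$, and the law of $(Y_a,Y_b)$ determines $\ell_{ab}$ on $(-\infty,1)^2$. For $q>0$, the latter law therefore also determines

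$$R_{a|b}(q)=\sup\{r\ge1:\ \ell_{ab}(\cdot,-q)\text{ extends real-analytically from }(-\infty,1)\text{ to }(-\infty,r)\}\tag{4}$$

and

$$H_{a|b}(q)=\partial_z\ell_{ab}(z,-q)\big|_{z=0}.\tag{5}$$

### 3.2 MOTIVATING EXAMPLE

**Separating an edge from a hidden path.** Suppose a type-$a$ event has a Poisson$(c)$ number of type-$b$ children. Their generating function at $-q$ is $e^{-c(1+q)}$, which tends to zero. Suppose instead that it has Poisson$(c)$ hidden children, each with Poisson$(c')$ children of type $b$. The generating function becomes

$$\exp\{c\,(e^{-c'(1+q)}-1)\}\ge e^{-c}.$$

Only the direct edge switches the type-$a$ event off.

**Detecting the switch at a self-exciting source.** For an isolated type $a$ with constant self-kernel $\alpha$, Equation (2) gives

$$F_a(s)=\frac{z_ae^{-\alpha s}}{1-z_a(1-e^{-\alpha s})},\qquad s<\Delta,$$

which has a pole at a positive $z_a$. This suggests that a direct edge to $b$ pushes the singularity to infinity as $z_b\to-\infty$, while bounded damping cannot. The quantity $R_{a|b}$ records this difference.

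### 3.3 STRUCTURAL IDENTIFIABILITY

In Theorems 2 and 3, Assumptions 1 and 2 hold, $a\ne b$, and limits are taken as $p\to\infty$ or $q\to\infty$.

**Theorem 2 (Pairwise Structural Signatures).**

*(i) Self-loop.*
$$a\to a\iff \ell_a(-p)/p\to0.$$

*(ii) Direction without a source self-loop. If $a\not\to a$, then*
$$a\to b\iff \frac1p\,\sup_{q\ge0}\ell_{ab}(-p,-q)\to0.$$

*(iii) Direction with a source self-loop. If $a\to a$ and $T>\Delta$, then*
$$a\to b\iff R_{a|b}(q)\to\infty.$$

The only remaining case is a self-exciting source in a window with no past.

**Theorem 3 (Signatures in the First Window).** *Let $T=\Delta$ and $a\to a$, and let the baselines be deterministic constants.*

*(i) Fix the kernels and all baselines except $\mu_b$. The equivalence in Theorem 2(iii) holds for all but at most one value of $\mu_b$.*

*(ii) Suppose $\phi_{uv}(t)=\alpha_{uv}e^{-\beta_ut}$ with $\beta_u>0$. Then, for every choice of positive baselines,*
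$$a\to b\iff\begin{cases}-\infty<\limsup H_{a|b}(q)\le0,& b\not\to b,\\ H_{a|b}(q)\log q\to0,& b\to b.\end{cases}$$

Applying these signatures to all observed pairs gives our main result.

**Theorem 4 (Global Identifiability with Hidden Types).** *Consider two models that satisfy Assumptions 1 and 2 and have the same observed set $O$. They may differ in their hidden types, kernels, baselines, $\Delta$, and $T$. Suppose that either*

*(a) $T>\Delta$ in each model; or*

*(b) each model has $T=\Delta$, deterministic constant baselines, and kernels of the form $\alpha_{uv}e^{-\beta_ut}$ with $\beta_u>0$.*

*If $(Y_a,Y_b)$ has the same law in both models for all $a,b\in O$, then the models have the same graph $G[O]$.*

To recover the C-SHP identifiability statement, take $O=V$, a common decay rate, and $T=k\Delta$. Case (a) covers $k\ge2$ and case (b) covers $k=1$. Even in that model Theorem 4 is stronger, since it needs only the bivariate marginals.

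Some condition on the kernels is necessary, even for edges that act inside the window.

**Proposition 1 (A Dead Time Can Conceal an Edge).** *Let $\Delta=3$, $T=4$, and $O=\{b\}$. The one-type model with $\mu_b=1$ and $\phi_{bb}=\mathbf 1_{[2,3]}$ gives the same law of $Y_b$ as a model that satisfies Assumptions 1 and 2, has one hidden type, and has no self-loop.*

All proofs are in Appendix B.

## 4 CONCLUSION

Each direct edge between observed types is determined by the law of two counts in one window with a nonempty past, without causal sufficiency or a parametric kernel. These are population results. They provide no finite-sample rate and do not recover the kernels or the hidden graph. We leave open whether the exceptional value in Theorem 3(i) can cause non-identifiability, and whether kernels supported on a short initial part of $(0,\Delta)$ can be admitted.

## A RELATED WORK

**Discovery from aggregated counts.** Cheysson & Lang (2022) estimate parametric stationary Hawkes models from count series. Qiao et al. (2023) identify within-window effects in an acyclic discrete-time model without hidden types. Our results concern the exact count law of a cyclic continuous-time process.

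**Hidden types and varying baselines.** Mogensen & Hansen (2020) characterize the equivalence classes of local independence graphs under marginalization. Jin & Huang (2026) recover latent confounders from rank constraints as the window width shrinks, assuming a common kernel shape, rank faithfulness, and path conditions. Jung & Lee (2026) allow an exogenous common signal and prove generic local identification from integrated cumulants for two and three types. Mossel & Sridhar (2026) detect excitation in non-stationary processes from ordered pairs and triples of events in consecutive short intervals. We use no information about order, and we place no restriction on the shape of the hidden graph.

**Generating functions and blow-up.** Xiang et al. (2024) use generating functions to identify local structure in Poisson branching models. The closest work is Anonymous (2026). We take from it the continuation to negative arguments and the use of sublinear growth to detect self-loops. Theorem 3(ii) adapts its derivative criterion and its treatment of the cancellation case to hidden types. The criteria in Theorem 2(ii) and (iii) do not appear there. Finite-time blow-up of nonlinear Volterra equations is classical (Roberts et al., 1993), and Lemma 3 proves the version we need.

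## B PROOFS OF THE MAIN THEORETICAL RESULTS

Put $\Gamma=\max_u\sum_v\int_0^T\phi_{uv}$. Positive constants $c,C$ depend only on the model unless stated otherwise.

The operator $\Phi$ preserves positivity and satisfies $|(\Phi g)_u(s)|\le B\|g\|$. Its spectral radius $\rho$ on $L^1$ is below one. For $T<\infty$ this follows from $\|\Phi^n\|\le(|V|BT)^n/n!$. For $T=\infty$ it follows by comparison with the matrix of kernel integrals.

### B.1 Proof of Theorem 1

**Step 1: the negative part.** Let $F$ be a locally bounded solution and put $h=(1-F)_+$. For $s\ge\Delta$, the inequality $1-e^x\le-x$ gives $h\le\Phi h$. Hence $h\le h\mathbf 1_{[0,\Delta)}+\Phi h$ everywhere. Since $\Phi^nh\to0$ on bounded intervals, iteration gives
$$h\le\sum_{n\ge0}\Phi^n\big(h\mathbf 1_{[0,\Delta)}\big).$$
Every solution with $\|F-1\|<\infty$ is bounded, because
$$|F_u|\le\max(1,|z_u|)\,e^{B\|F-1\|}.\tag{B.1}$$
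This proves (iii).

**Step 2: existence and uniqueness.** Locally bounded solutions are unique by Gronwall's inequality. If $\boldsymbol z\le\mathbf 1$, the right side of (2) preserves the bounds $\min(z_u,0)\le F_u\le1$, and its exponent is nonpositive under these bounds. Picard iteration therefore converges on bounded intervals. Step 1 shows that the limit has $\|F-1\|<\infty$.

For $\boldsymbol z\in[0,1]^V$, consider the generating function of the window counts of a cluster rooted at a type-$u$ event at time $-s$. Apply the Poisson identity $\mathbb E\prod_ig(t_i)=\exp\int(g-1)\,d\nu$, where $\nu$ is the mean measure, to the children of the root. It shows that this generating function solves (2), so it equals $F_u(s)$. Applying the same identity to the immigrants, conditionally on the baselines, gives $e^{\ell(\boldsymbol z)}=\mathbb E\prod_vz_v^{Y_v}$.

**Step 3: analyticity.** With $g=F-1$ and componentwise products, Equation (2) reads
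$$\Theta(\boldsymbol z,g):=g-(\boldsymbol z(\cdot)-1)-\boldsymbol z(\cdot)(e^{\Phi g}-1)=0.$$
The map $\Theta:\mathbb R^V\times L^1\to L^1$ is analytic, since $\|(\Phi g)^n\|\le\|\Phi\|B^{n-1}\|g\|^n$. At a solution, its derivative in $g$ is $h\mapsto h-F\,\Phi h$.

On a bounded interval, a Neumann series inverts this Volterra operator. If $T=\infty$, then $\Phi g(s)\to0$, because $g$ and the kernels are bounded and integrable. Thus $F(s)\to1$. Choose $\lambda>1$ with $\lambda\rho<1$, and $s_0$ such that $|F|\le\lambda$ beyond $s_0$. The derivative is block triangular on $L^1(0,s_0)\oplus L^1(s_0,\infty)$, and Neumann series invert both diagonal blocks.

The analytic implicit function theorem states that an analytic equation between Banach spaces with invertible partial derivative has a local analytic solution (Deimling, 1985, §15). Hence $\mathcal D$ is open and $g$ is analytic on it. Since the baselines are bounded, (3) is analytic in $g\in L^1$. This proves (i).

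**Step 4: the boundary.** Suppose $\boldsymbol z_n\to\boldsymbol z$ and $\|F^{(n)}-1\|$ is bounded along a subsequence. By (B.1) and Gronwall's inequality, that subsequence is uniformly Cauchy on bounded intervals. Its limit solves (2) at $\boldsymbol z$, and Fatou's lemma gives $\boldsymbol z\in\mathcal D$. This proves (ii). □

### B.2 Proof of Theorem 2, Parts (i) and (ii)

Let $\chi(M)=\max_{u\to v}\int_0^\Delta e^{-M\phi_{uv}(t)}dt$. This function is nonincreasing, and it tends to zero as $M\to\infty$ by Assumption 1.

**Lemma 1 (Suppression along an edge).** *Let $u\to v$ and $0<\sigma<\Delta$. If $f\ge0$ is integrable on $(0,\Delta)$ and $\int_0^\sigma f\ge M>0$, then $\int_\sigma^\Delta e^{-\phi_{uv}*f}\le\chi(M)$.*

*Proof.* We may assume $\int_0^\sigma f=M$. For $s>\sigma$, Jensen's inequality gives
$$e^{-(\phi_{uv}*f)(s)}\le\frac1M\int_0^\sigma e^{-M\phi_{uv}(s-r)}f(r)\,dr.$$
Integrate over $s\in(\sigma,\Delta)$. □

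Set $z_a=-p$, and in Part (ii) also $z_b=-q$. All other coordinates equal one. On $(0,\Delta)$ put $f_a=-F_a$. Put $f_b=-F_b$ in Part (ii) and $f_b=0$ in Part (i). The remaining $F_v$ lie in $[0,1]$. Therefore each coordinate with $z_u\le0$ satisfies
$$f_u=|z_u|\,w_u\exp\{-\phi_{ua}*f_a-\phi_{ub}*f_b\},\qquad e^{-\Gamma}\le w_u\le1.\tag{B.2}$$
Equation (3), Assumption 2, and Theorem 1(iii) give
$$\underline\mu\,\|f_a\|_\Delta\le-\ell\le C\,(1+\|f_a\|_\Delta+\|f_b\|_\Delta).\tag{B.3}$$

**Self-loop.** If $a\not\to a$, then $f_a\ge pe^{-\Gamma}$, so $\ell_a(-p)\le-cp$. Suppose $a\to a$. Either $\|f_a\|_\Delta\le\sqrt p$, or $\int_0^\sigma f_a=\sqrt p$ for some $\sigma<\Delta$. In the second case, Lemma 1 gives $\|f_a\|_\Delta\le\sqrt p+p\chi(\sqrt p)$. In both cases $\ell_a(-p)=o(p)$ by (B.3).

**Direction.** Let $a\not\to a$. If also $a\not\to b$, then $f_a\ge pe^{-\Gamma}$, so $\ell_{ab}(-p,-q)\le-cp$ for every $q$.

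Suppose $a\to b$, and fix $\sigma\in(0,\Delta)$ and $M>0$. For fixed $p$, the number $x=\int_0^\sigma f_b$ is continuous in $q$ and vanishes at $q=0$. It is unbounded, because $f_a\le p$ implies $x\ge\sigma qe^{-\Gamma-Bp\Delta-Bx}$. Choose $q=q(p)$ with $x=M$. Lemma 1 gives
$$\|f_a\|_\Delta\le p\,(\sigma+\chi(M)).$$
We claim that $\|f_b\|_\Delta=O(1)$ as $p\to\infty$, with constants depending on $\sigma$ and $M$.

If $b\not\to a$, then $M\ge\sigma qe^{-\Gamma-BM}$. Thus $f_b\le q=O(1)$.

If $b\to a$, then $\phi_{ba}*f_a\le B$ on $(0,1/p)$. For $p\ge1/\sigma$ this gives $M\ge(q/p)e^{-\Gamma-B-BM}$, so $q=O(p)$. Moreover, $f_a\ge pe^{-\Gamma-BM}$ on $(0,\sigma)$, and $\min_{\sigma\le s\le\Delta}\int_{s-\sigma}^s\phi_{ba}>0$. Hence $f_b\le qe^{-cp}$ on $(\sigma,\Delta)$, and $\|f_b\|_\Delta=M+o(1)$.

The claim and (B.3) yield
$$\limsup_{p\to\infty}\frac1p\inf_{q\ge0}\,[-\ell_{ab}(-p,-q)]\le C\,(\sigma+\chi(M)),$$
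where $C$ is independent of $\sigma$ and $M$. Since $-\ell_{ab}\ge0$ here, letting $\sigma\to0$ and $M\to\infty$ finishes the proof. □

### B.3 Proof of Theorem 2, Part (iii)

Set $z_a=z\ge0$ and $z_b=-q<0$, with all other coordinates equal to one. Then $F_v\ge0$ for $v\ne b$, and $f:=-F_b>0$ on $(0,\Delta)$.

Let $z^*(q)\in(1,\infty]$ be the first value of $z$ at which this point leaves $\mathcal D$. Theorem 1 gives $R_{a|b}(q)\ge z^*(q)$. For $0\le z<z^*(q)$, define the continuous functions
$$m(z)=\sum_{v\ne b}\|F_v\|_\Delta,\qquad\pi(z)=\|(F-1)_+\|.$$
They satisfy $m(0)\le|V|\Delta$ and $\pi(0)=0$. Divide $V\setminus\{b\}$ into the set $\mathcal P$ of types with an edge to $b$ and the set $\mathcal S$ of the remaining types. The next two lemmas hold for all $T\ge\Delta$.

**Lemma 2 (Parents are switched off).** *For each $K\ge1$ there is a function $\eta_K(q)\to0$ with the following property. If $q>\Delta^{-2}$, $z<z^*(q)$, $z\le K$, and $m(z)\le K$, then*
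$$\|F_u\|_\Delta\le\eta_K(q)\quad(u\in\mathcal P),\qquad\|(1-F)_+\|\le C(1+qe^{BK}).$$

*Proof.* Equation (2) gives $f(s)\ge q\exp\{-\Gamma-B\int_0^sf\}$. Integrating,
$$\int_0^sf\ge B^{-1}\log(1+Be^{-\Gamma}qs),\qquad s\le\Delta.\tag{B.4}$$
For $u\in\mathcal P$, we have $F_u\le Ke^{BK}e^{-\phi_{ub}*f}$ on $(0,\Delta)$. Lemma 1 with $\sigma=q^{-1/2}$ gives the first bound, with
$$\eta_K(q)=Ke^{BK}\Big[q^{-1/2}+\chi\big(B^{-1}\log(1+Be^{-\Gamma}\sqrt q)\big)\Big].$$
The second follows from $f\le qe^{BK}$ and Theorem 1(iii). □

**Lemma 3 (Mass on an unsuppressed cycle).** *For $0<L<T$ there is $K_0(L)$, independent of $q$ and of $z\in[0,z^*(q))$, such that $\int_0^LF_u\le K_0(L)$ for every $u$ on a directed cycle contained in $\mathcal S$. Self-loops count as cycles.*

*Proof.* If $z\le1$, then $F_u\le1$. Let $z>1$. Types in $\mathcal S$ have no edge to $b$, so every edge $u\to v$ of the cycle satisfies
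$$F_u\ge e^{-\Gamma}\exp\{\phi_{uv}*F_v\}\quad\text{on }(0,T).\tag{B.5}$$
Put $M(\delta)=\exp(2\delta^{-\kappa})$. Choose $\delta_0\le1/2$ such that $L/\delta_0$ is an integer and $L+2\delta_0<T$. Take it small enough that, for all $\delta\le\delta_0$, the bound in Assumption 1 holds at $t=\delta$ and
$$\tfrac\delta2\,e^{-\Gamma}\exp\{\exp(\delta^{-\kappa})\}\ge M(\delta/2).$$

Suppose $\int_{r-\delta}^rF_v\ge M(\delta)$, where $\delta\le\delta_0$ and $r+\delta<T$. By Fubini's theorem,
$$\int_{r-\delta}^{r+\delta}\phi_{uv}*F_v\ge M(\delta)\int_0^\delta\phi_{uv}\ge\exp(\delta^{-\kappa}).$$
Jensen's inequality, (B.5), and $2\delta\le1$ now give $\int_{r-\delta}^{r+\delta}F_u\ge4M(\delta/2)$. Thus $F_u$ has mass at least $M(\delta/2)$ on some interval of length $\delta/2$ that ends no later than $r+\delta$.

If this hypothesis held with $\delta=\delta_0$ and $r\le L$, we could repeat the step backward around the cycle indefinitely. This would produce unbounded masses inside $(0,L+2\delta_0)$, contradicting $\|F-1\|<\infty$. Hence $K_0(L)=(L/\delta_0)M(\delta_0)$ works. □

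If $a\in\mathcal S$ and $a\to a$, then $F_a\ge ze^{-\Gamma}$ on $(0,\Delta)$. Lemma 3 therefore gives
$$z^*(q)\le K_*:=2e^\Gamma K_0(\Delta/2)/\Delta\quad\text{for every }q.\tag{B.6}$$

**Step 1: an edge sends the singularity to infinity.** Let $a\to b$. This step holds for all $T\ge\Delta$. Choose $\varepsilon\in(0,1]$ with $e^{B\varepsilon}\rho<1$, and put $g=(F-1)_+$. If $\pi(z)\le\varepsilon$, then (2) and $e^x-1\le xe^x$ give
$$g_u\le\mathbf 1_{\{u=a\}}\mathbf 1_{[0,\Delta)}F_a+e^{B\varepsilon}(\Phi g)_u.$$
Summing the Neumann series yields $\pi(z)\le C\|F_a\|_\Delta$. In addition, $m(z)\le|V|\Delta+1$.

Fix any $K\ge|V|\Delta+1$, and take $q$ so large that $C\eta_K(q)\le\varepsilon/2$. Since $a\in\mathcal P$, Lemma 2 shows that $\pi$ takes no value in $(\varepsilon/2,\varepsilon]$ on $[0,\min\{K,z^*(q)\})$. By continuity, $\pi\le\varepsilon/2$ on this interval. Lemma 2 also bounds the negative part of $F-1$ there. Theorem 1(ii) then forces $z^*(q)>K$. As $K$ was arbitrary, $R_{a|b}(q)\to\infty$.

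**Step 2: without the edge, the mass in the window stays bounded.** Let $a\not\to b$, $a\to a$, and $T>\Delta$. We first show that, for a constant $K_1$ independent of $z$ and $q$,
$$\|F_u\|_\Delta\le1\text{ for all }u\in\mathcal P\quad\Longrightarrow\quad m(z)\le K_1.\tag{B.7}$$
Lemma 3 with $L=\Delta$ bounds the mass of every type on a cycle in $\mathcal S$, including $a$. This is where $T>\Delta$ is used. The other types in $\mathcal S$ induce an acyclic graph, and each satisfies
$$\|F_u\|_\Delta\le\Delta\exp\Big\{B\sum_{v:\,u\to v}\|F_v\|_\Delta\Big\}.$$
The sum does not contain $b$. Induction in reverse topological order proves (B.7).

Fix $K>\max\{1,K_*,K_1,|V|\Delta\}$, and take $q$ so large that $\eta_K(q)\le1$. If $m(z)=K$ for some $z<z^*(q)$, then (B.6), Lemma 2, and (B.7) give $m(z)\le K_1$, a contradiction. By continuity, $m<K$ on $[0,z^*(q))$.

**Step 3: the singularity is visible in the count law.** Keep $q$ as in Step 2 and let $z\uparrow z^*(q)$. By Lemma 2, $\|(1-F)_+\|$ stays bounded. Theorem 1(ii) therefore gives $\pi(z)\to\infty$. Let $p_0>0$ be the probability that all baselines are at least $\underline\mu$ everywhere. Restricting the expectation in (3) to that event gives
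$$\ell_{ab}(z,-q)\ge\log p_0+\underline\mu\,\pi(z)-\bar\mu\,\|(1-F)_+\|\longrightarrow\infty.$$
No analytic extension passes $z^*(q)$. Hence $R_{a|b}(q)=z^*(q)\le K_*$ for all large $q$. □

### B.4 Proof of Theorem 3

We keep the notation of Appendix B.3. Now $\ell=\sum_v\mu_v\int_0^\Delta(F_v-1)$.

**Part (i).** Step 1 of Appendix B.3 covers $a\to b$. Let $a\not\to b$, and suppose that $R_{a|b}(q)\to\infty$ for two distinct values of $\mu_b$. Neither $F$ nor $z^*$ depends on the baselines. By (B.6), there is a $q$ for which both versions of $\ell_{ab}(\cdot,-q)$ are bounded on $[0,z^*(q))$. Their difference bounds $\|f\|$, and either version then bounds $m$. This contradicts Theorem 1(ii).

**Part (ii).** Work at $z=0$ and abbreviate $H=H_{a|b}(q)$. Put $E_u=\exp\{(\Phi(F-1))_u\}\le1$ and $d_u=\partial_zF_u$. Then $F_a=0$, $f=qE_b$, and $F_u=E_u$ for $u\ne a,b$. Differentiating (2) gives
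$$d_a=E_a,\qquad d_b=-f\,(\Phi d)_b,\qquad d_u=E_u(\Phi d)_u\ \ (u\ne a,b),\qquad H=\sum_v\mu_v\int_0^\Delta d_v.$$
We have $E_u\ge e^{-\Gamma}$ for $u\in\mathcal S$, and $E_u(s)\le\exp\{-c\int_0^sf\}$ for $u\in\mathcal P$. Let $n(s)=\sum_{u\ne b}\int_0^s|d_u|$.

**Step 1: target without a self-loop.** Here $qe^{-\Gamma}\le f\le q$ and $|d_b|\le Bqn$. Therefore
$$|d_u(s)|\le Ce^{-cqs}(1+qs)\,n(s)\quad(u\in\mathcal P\setminus\{a\}),\qquad|d_u|\le Bn\quad(u\in\mathcal S\setminus\{a\}).$$
Gronwall's inequality gives $n(s)\le Cs$. Substituting this back gives $\|d_u\|=O(q^{-2})$ for $u\in\mathcal P\setminus\{a\}$.

Define $\hat d\ge0$ by $\hat d_a=E_a$, by $\hat d_u=E_u(\Phi\hat d)_u$ for $u\in\mathcal S\setminus\{a\}$, and by $\hat d_u=0$ otherwise. Gronwall's inequality gives $\|\hat d\|\le C\|E_a\|$ and $\|d_u-\hat d_u\|=O(q^{-2})$ for $u\ne b$. Thus
$$H=\sum_v\mu_v\|\hat d_v\|-\mu_b\int_0^\Delta f\,(\Phi\hat d)_b+O(q^{-1}).$$

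If $a\to b$, then $\|\hat d\|=O(q^{-1})$. So $H$ is bounded and $\limsup H\le0$.

If $a\not\to b$, the Neumann series writes $(\Phi\hat d)_b$ as a sum of nonnegative terms, one for each directed walk from $b$ to $a$ with interior in $\mathcal S\setminus\{a\}$. The integral of each term has a positive lower bound independent of $q$. If such a walk exists, then $H\to-\infty$. Otherwise $\liminf H\ge\mu_a\Delta e^{-\Gamma}>0$.

**Step 2: target with a self-loop, edge present.** Write $\alpha=\alpha_{bb}$, $\beta=\beta_b$, $y=(\Phi d)_b$, and $\gamma=\sum_{v\ne b}\alpha_{bv}d_v$. Then $y(0)=0$ and
$$y'=-(\beta+\alpha f)y+\gamma,\qquad\alpha\int_0^sd_b=y(s)+\beta\int_0^sy-\int_0^s\gamma.\tag{B.8}$$
The first equation gives $|y|\le Bn$, and the second gives $|\int_0^sd_b|\le Cn(s)$. Integration by parts yields $|\phi_{ub}*d_b|\le Cn$. Hence $|d_u|\le CE_un$ for $u\ne a,b$, and Gronwall's inequality gives
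$$n(\Delta)+|H|\le C\|E_a\|.$$
By (B.4), $E_u(s)\le(1+cqs)^{-c}$ for $u\in\mathcal P$. So $\|E_u\|=O(q^{-\varepsilon})$ on $\mathcal P$ for some $\varepsilon>0$. These estimates hold whether or not $a\to b$. If $a\to b$, they give $H\log q\to0$.

**Step 3: target with a self-loop, edge absent.** Let $a\in\mathcal S$. Step 2 gives $\|F_u\|+\|d_u\|=O(q^{-\varepsilon})$ for $u\in\mathcal P$. The equations for $(E_u,d_u)_{u\in\mathcal S}$ involve $q$ only through these functions. Replace them by zero, and let $\hat d$ be the resulting solution for $d$, extended by zero outside $\mathcal S$. It is bounded, nonnegative, and independent of $q$, with $\hat d_a\ge e^{-\Gamma}$. Gronwall's inequality, applied first to $E$ and then to $d$, gives $\|d_u-\hat d_u\|=O(q^{-\varepsilon})$ for $u\ne b$.

Let $\hat\gamma=\sum_{v\ne b}\alpha_{bv}\hat d_v$. Let $\hat y\ge0$ solve the differential equation in (B.8) with $\hat\gamma$ in place of $\gamma$ and $\hat y(0)=0$. Since $|y-\hat y|\le\|\gamma-\hat\gamma\|$,
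$$H=C_0+\frac{\mu_b}\alpha J_q+O(q^{-\varepsilon}),\tag{B.9}$$
where
$$C_0=\sum_v\mu_v\|\hat d_v\|-\frac{\mu_b}\alpha\|\hat\gamma\|,\qquad J_q=\hat y(\Delta)+\beta\int_0^\Delta\hat y.$$

To estimate $J_q$, put $W=q/f\ge1$. Differentiating (2) gives
$$W'=\alpha q-\beta W\log W+r(s)W,\qquad W(0)=1,\qquad0\le r\le|V|B.$$
Let $w=\alpha q/(\beta\log q)$. For large $q$, we have $W'<0$ when $W=2w$, and $W'\ge\alpha q/2$ when $W\le w/2$. With $s_q=1/(\beta\log q)$, it follows that
$$\alpha f\ge\tfrac\beta2\log q\ \text{ on }(0,\Delta),\qquad\alpha f\le2\beta\log q\ \text{ on }(s_q,\Delta).$$
The first bound gives $J_q=O(1/\log q)$. Integrating the equation for $\hat y$ over $(s_q,\Delta)$ and using the second gives
$$(1+2\log q)\,J_q\ge\int_{s_q}^\Delta\hat\gamma.$$
If $C_0\ne0$, then $H\to C_0$. If $C_0=0$, then $\|\hat\gamma\|>0$, and (B.9) gives $\liminf H\log q>0$. In neither case does $H\log q$ tend to zero. □

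### B.5 Proof of Theorem 4

By Theorem 1 and the identity theorem, the two models have the same $\ell_a$, $\ell_{ab}$, $R_{a|b}$, and $H_{a|b}$ at all arguments used in Theorems 2 and 3, for all distinct observed $a,b$. Theorem 2(i) shows that they have the same observed self-loops. Theorem 2(ii) then identifies every edge of $G[O]$ whose source has no self-loop. The remaining edges are identified by Theorem 2(iii) in case (a) and by Theorem 3(ii) in case (b). □

### B.6 Proof of Proposition 1

In the one-type model, Equation (2) gives $F_b=z$ on $[0,2)$, $F_b=ze^{(z-1)(s-2)}$ on $[2,3)$, and $F_b=e^{z-1}$ on $[3,4)$. Using $\int_0^1(z-1)e^{(z-1)x}dx=e^{z-1}-1$, we obtain
$$\ell_b(z)=2(z-1)+\int_0^1\big(e^{(z-1)x}-1\big)\,dx+2\,(e^{z-1}-1).\tag{B.10}$$

Now take a hidden type $h$ and the single edge $h\to b$ with $\phi_{hb}\equiv1/3$. Let $\mu_b=2/3$, and let $\mu_h$ equal $1/3$ on the window and $2$ before it. Both assumptions hold. Here $F_b=z$ on $[0,3)$, $F_b=1$ on $[3,4)$, and $F_h(s)=\exp\{(z-1)\min(s,3)/3\}$. The type-$b$ immigrants, the hidden immigrants in the window, and the earlier hidden immigrants contribute the three terms of (B.10), in that order. The two laws of $Y_b$ therefore coincide. □
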